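# Approximation Schemes for Drone Delivery Scheduling with Exact Battery Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *multiple drone delivery scheduling problem* (MDSP), each delivery has a time interval, an energy cost and a profit, and each drone serves non-overlapping deliveries within its battery budget. Known algorithms guarantee a constant fraction of the maximum profit. We give a randomized polynomial time approximation scheme (PTAS), for any number of drones, when the interval graph has bounded clique-width and the budgets are within a constant factor of each other. No budget is exceeded and no drone is added. Under the same condition on the budgets, we obtain a randomized PTAS for any fixed number of distinct flight durations and for proper or laminar intervals. For arbitrary intervals we obtain a $1-\epsilon$ fraction of the optimum if each interval may be shortened by an $\epsilon$ fraction at both ends. For unrestricted budgets, the same guarantees hold in quasi-polynomial time. Some condition on the intervals is necessary: with exact timing, MDSP is APX-hard even for identical drones and nearly equal durations.

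## 1 Introduction

*Motivation:* A truck on a fixed route can serve customers by launching drones and collecting them further along the road. The operator faces two limits. A drone cannot fly two missions at once, and it cannot spend more energy than its battery holds. A small timing error can often be absorbed by a faster flight or a short wait, whereas an empty battery may cost the drone. We therefore ask when a nearly optimal schedule can be computed with every battery budget respected exactly.

*Challenges:* Without time conflicts the problem is multiple knapsack, whose approximation schemes exchange items of similar size between bins. Here such an exchange can create a conflict. Independent rounding of a configuration linear program (LP) avoids conflicts, but it can lose a $1/e$ fraction of the profit to deliveries chosen twice. Moreover, a drone may combine a few expensive deliveries, which almost exhaust its battery, with many cheap ones that still occupy its time.

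*Drone delivery scheduling problem:* Betti Sorbelli et al. [3] introduced MDSP. Jana and Mandal [15] gave a fully polynomial time approximation scheme (FPTAS) for one drone. They also gave a $\frac14$-approximation for $m\ge\Delta$ drones, where $\Delta$ is the maximum degree of the interval graph. They closed by raising the approximability of MDSP for an unrestricted number of drones, including the possibility of an asymptotic scheme, and the treatment of non-identical budgets. We address both questions.

### 1.1 Our Contributions

The number of drones is part of the input throughout. The *spread* of a fleet is the ratio of its largest budget to its smallest, so identical drones have spread 1.

- For bounded spread and interval graphs of bounded clique-width, we give a randomized PTAS (Theorem 1). For arbitrary budgets and bounded clique-width, we give a quasi-polynomial time scheme (Theorem 2).
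- We derive randomized schemes for a fixed number of distinct durations, for proper intervals and for laminar intervals (Theorem 3). They take polynomial time for bounded spread and quasi-polynomial time otherwise.
- For *arbitrary* intervals we obtain expected profit $(1-\epsilon)\mathrm{OPT}$ within the same time bounds, if each interval may be shortened by an $\epsilon$ fraction at both ends (Theorem 4).
- As a complement, we show that exact timing admits no PTAS unless $\mathrm P=\mathrm{NP}$, even for identical drones, $m\ge\Delta$ and durations arbitrarily close to each other (Theorem 5).

The exponents of the polynomials grow very quickly with $1/\epsilon$, so these results concern approximability and are not practical algorithms.

### 1.2 Related Works

*Betti Sorbelli et al.* [3,4] proved NP-hardness and gave greedy and approximation algorithms. *Fleischer et al.* [12] approximate any separable assignment problem within $1-1/e-\epsilon$, given an FPTAS for one bin. This applies to MDSP with arbitrary budgets and is the best general ratio we know in the literature. *Anupam et al.* [2] solved unit costs for a constant number of drones, and noted that the absence of an FPTAS leaves a PTAS possible. Fleet minimization and an en-route variant were recently studied in [16] and [18].

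*Chekuri and Khanna* [5] gave a PTAS for multiple knapsack without conflicts. *Pferschy and Schauer* [21] gave an FPTAS for one knapsack with chordal conflicts. *Chiarelli et al.* [6] treated fair allocation to a constant number of agents under conflicts of bounded clique-width. Bin packing with conflicts has asymptotic schemes on graphs of bounded degeneracy [17] and on disjoint unions of cliques [8], but none on split or bipartite graphs unless $\mathrm P=\mathrm{NP}$ [9]. We know of no earlier scheme for an unbounded number of drones in the settings above.

We use linear grouping [11], geometrically growing groups of bins as in [10], shifting [14], and local constraints in the style of Sherali and Adams [23]. Shrinking as a relaxation comes from geometric packing [1]. Clique-width under restricted interval lengths was studied in [13]. Our main technical contributions are Lemmas 8 and 9, which rebuild feasible assignments from randomly selected parts of an LP solution.

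Section 2 defines the model, and Section 3 treats few drones and reduces the general case to regular fleets. Section 4 proves the main theorem and Section 5 handles arbitrary budgets. Section 6 gives the applications, Section 7 the hardness result, and Section 8 concludes.

## 2 Model and Problem Formulation

Table 1 at the end lists the main variables.

### 2.1 Model

Let $\mathcal N=\{1,\dots,n\}$ be the deliveries. Delivery $j$ has a cost $c_j\ge0$, a profit $p_j\ge0$ and a closed interval $I_j=[t_j^L,t_j^R]$ from launch to rendezvous, of *duration* $|I_j|>0$. There are $m\le n$ drones with budgets $B_1\ge\dots\ge B_m>0$. All data are rational. We write $c(S)$ and $p(S)$ for the total cost and profit of a set $S$. Two deliveries *conflict* if their intervals meet, and a set without conflicts is *compatible*.

**Problem 1 (MDSP).** Find disjoint compatible sets $S_1,\dots,S_m\subseteq\mathcal N$ with $c(S_i)\le B_i$ that maximize $\sum_i p(S_i)$. The maximum is denoted by $\mathrm{OPT}$.

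We assume that $1/\epsilon\ge20$ is an integer. A guarantee of $1-O(\epsilon)$ suffices, since $\epsilon$ can be rescaled. Recall that *next-fit* splits a set $S$ whose members each cost at most $b$ into at most $2c(S)/b+1$ sets of cost at most $b$.

**Lemma 1 (trimming).** *For $0<\gamma<1$, every nonempty set $D$ has a subset $D'$ with $c(D')\le(1-\gamma)c(D)$ and $p(D')\ge(1-\gamma)p(D)-\max_{j\in D}p_j$.*

*Proof.* Remove deliveries of positive cost in increasing order of $p_j/c_j$ until the removed cost reaches $\gamma c(D)$. Those removed before the last one have profit at most $\gamma p(D)$. ∎

### 2.2 Width of an Instance

**Definition 1.** Two deliveries of $Z\subseteq\mathcal N$ are in the same *class* of $Z$ if they conflict with the same deliveries outside $Z$. A *decomposition of width $w$* is a rooted binary tree with leaf set $\mathcal N$ in which the set $\mathcal N_v$ of leaves below each node $v$ has at most $w$ classes.

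This is module-width [22]. A clique-width expression with $w$ labels gives a decomposition of width $w$. For graphs of bounded clique-width, an expression with boundedly many labels can be found in polynomial time [19]. Deleting deliveries does not increase the width. Two facts follow from the definition.

- **(F1)** If $Z'\subseteq Z$, every class of $Z'$ lies within a class of $Z$.
- **(F2)** If $Z,Z'$ are disjoint, whether $j\in Z$ conflicts with $j'\in Z'$ depends only on their classes.

Put $W=w2^w$.

**Lemma 2.** *Given a decomposition of width $w$ and masses $\mu_j\in[0,1]$ of total at most $M$, we can compute a hierarchy of sets, called regions, with root $\mathcal N$ and the following properties.*

1. *Each region has at most $W$ classes.*
2. *Each region $Z$ with $\mu(Z)>2$ is partitioned into at most five child regions of mass at most $\mu(Z)/2$. The other regions are leaves.*
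3. *At most $M/s$ regions have mass in $(s,2s]$. For $s\ge2$, the partition $\mathcal P(s)$ into maximal regions of mass at most $s$ has at most $1+10M/s$ parts.*

*Proof.* Regions have the form $\mathcal N_u$ or $\mathcal N_u\setminus\mathcal N_v$, with $v$ below $u$. The class of a delivery in the latter set is determined by its class in $\mathcal N_u$ and by the classes of $\mathcal N_v$ with which it conflicts. This proves (1).

A region $Z=\mathcal N_u\setminus\mathcal N_v$ is the union of the subtrees hanging off the path from $u$ to $v$. Let $\mathcal N_z$ be the first of them at which the accumulated mass exceeds $\mu(Z)/2$. If $Z=\mathcal N_u$, let $z=u$. The parts of $Z$ before and after $\mathcal N_z$ have the required form and mass. If $\mu(\mathcal N_z)>\mu(Z)/2$, take a deepest node $y$ in its subtree with $\mu(\mathcal N_y)>\mu(Z)/2>1$. It is not a leaf. Split $\mathcal N_z$ into $\mathcal N_z\setminus\mathcal N_y$ and the two subtrees below $y$. Omitting empty parts gives (2).

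By (2), regions with mass in $(s,2s]$ are disjoint. Hence at most $2M/s$ regions have mass above $s$, and (3) follows. ∎

## 3 Delivery with Few Drones and Regular Fleets

**Lemma 3.** *For fixed $m$, MDSP has a PTAS.*

*Proof.* For each drone $i$, guess the set $A_i$ of its $1/\epsilon$ most profitable deliveries in an optimal schedule, or all of them if there are fewer. Put $b_i=B_i-c(A_i)$. By Lemma 1, its remaining deliveries can be trimmed to cost $(1-\epsilon)b_i$ at a loss of $2\epsilon$ times the drone's profit. They still fit when costs are rounded up to multiples of $\epsilon b_i/n$. If $b_i=0$, allow only cost zero.

Scan the unguessed deliveries by launch time, allowing drone $i$ only those compatible with $A_i$. A dynamic program that records each drone's last delivery and rounded total cost finds the best completion. It has $(n/\epsilon)^{O(m)}$ states. ∎

**Definition 2.** A fleet is *$(q,N)$-regular* if it consists of $q$ groups of $N$ drones, with equal budgets within each group.

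**Lemma 4.** *Let the spread be at most an integer $R$, and put $G=2R+3$. At a loss of $\epsilon\,\mathrm{OPT}$, MDSP reduces in polynomial time to instances on subsets of $\mathcal N$ whose fleets either have at most $G^{1/\epsilon}$ drones or are regular with $q\le G^{1/\epsilon+1}$.*

*Proof.* Try every offset $o\in\{0,\dots,1/\epsilon-1\}$. Call the drones with indices in $[G^t,G^{t+1})$ a *reserve* if $t\equiv o\pmod{1/\epsilon}$ and all these drones exist. For some $o$, the reserves earn at most $\epsilon\,\mathrm{OPT}$ in an optimal schedule. Empty them. Cut the fleet just before each reserve, obtaining *segments*. The initial segment, which has no reserve, has at most $G^{1/\epsilon}$ drones.

The *home* of $j$ is the last segment in whose reserve every budget is at least $c_j$, or the initial segment if there is none. No drone in a later segment now serves $j$.

Consider the segment starting at $G^t$. Fewer than $G^t$ drones precede it. For each of them, next-fit splits its deliveries with this home into at most $2R+1$ sets that fit any drone of the reserve. The reserve has $(2R+2)G^t$ drones, so we can move all these sets there and leave its first $G^t$ drones empty. Every scheduled delivery is now served in its home, and the segments can be solved independently.

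Cut this segment into consecutive groups of $N=G^t$ drones and move each assignment to the preceding group. Lower each budget to the minimum of its group, and discard the last group if it is incomplete. The schedule stays feasible. The segment ends before index $G^{t+1/\epsilon+1}$, which bounds $q$. ∎

## 4 Delivery with Multiple Drones

Fix a $(q,N)$-regular fleet and a decomposition of width $w$. We split each assignment into a *core* of boundedly many deliveries, whose cost matters exactly, and a *filler*, which has some energy to spare. The two parts are rounded by different methods and then joined.

Put
$$\delta=\epsilon^2/2,\qquad k=\lceil e^{2W/\epsilon^2}\rceil,\qquad \gamma=\epsilon^2/k,\qquad M=kqN .$$
Further constants $T,\ a_1,a_2,\dots,\ L,\ K,\ N_0$ are chosen in this order and depend only on $\epsilon,w,q$. If $N<N_0$ we use Lemma 3, so assume $N\ge N_0$.

> **Algorithm 1** (SchemeForMDSP)
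> 1. Solve the LP of Section 4.1.
> 2. Separate its solution into cores, fillers and single deliveries (Lemma 6).
> 3. Randomly select parts of these sets (Lemma 7).
> 4. Assemble the selected parts into new cores (Lemma 8) and new fillers (Lemma 9), and join those of the same type.
> 5. Remove repeated deliveries. In each group, return the $N$ most profitable assignments.

### 4.1 LP Formulation

For $b>0$, let $\mathcal D(b)$ be the family of compatible sets whose costs, each rounded up to a multiple of $\delta b/n$, sum to at most $(1-\delta)b$. It contains every compatible set of cost at most $(1-2\delta)b$. Let $\mathcal D(0)$ consist of the compatible sets of cost zero.

**Definition 3.** A *configuration* for a group with budget $B$ is a pair $C=(A,D)$ of disjoint sets, the *core* and the *filler*, with $A\cup D$ compatible. It must be of one of two kinds.

- *Loose:* $A=\emptyset$ and $D\in\mathcal D(B)$.
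- *Tight:* $1\le|A|\le k$, $c(A)\le B$, $D\in\mathcal D(\min\{B-c(A),\epsilon B\})$, and $p_j\le\epsilon p(A)/(2W|A|)$ for all $j\in D$.

For a set $U$, let $\Pi(U)$ be the convex hull of the incidence vectors of families of pairwise disjoint nonempty subsets of $U$. This polytope is closed under decreasing coordinates towards zero. The LP maximizes $\sum_C x_C\,p(A_C\cup D_C)$ over $x\ge0$, subject to
$$\sum_{C\text{ of group }\beta}x_C\le N\qquad\text{for each group }\beta,\tag{1}$$
$$\sum_{C:\ j\in A_C\cup D_C}x_C\le1\qquad\text{for each }j\in\mathcal N,\tag{2}$$
$$\Big(\sum_{C:\ A_C\cap U=F}x_C\Big)_{\emptyset\ne F\subseteq U}\in\Pi(U)\qquad\text{for each }U\subseteq\mathcal N,\ |U|\le L.\tag{3}$$
Constraint (3) says that on any small set, the cores look like a distribution over disjoint sets. Let $V$ be the optimal value.

**Lemma 5.** *We have $V\ge(1-2\epsilon)\mathrm{OPT}$, and an optimal solution with polynomial support can be found in polynomial time.*

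*Proof.* Any $N$ configurations per group that are all mutually disjoint satisfy (1)–(3). So it suffices to find, within each feasible assignment $S$, a configuration of profit at least $(1-2\epsilon)P$, where $P=p(S)$. List the profits in $S$ as $p_{(1)}\ge p_{(2)}\ge\cdots$, padded with zeros.

If $p_{(1)}\le\epsilon P$, trimming $S$ with parameter $\epsilon$ gives a loose configuration.

Otherwise, some $1\le i\le k$ satisfies $i\,p_{(i+1)}\le\epsilon^2P/(2W)$, since $\sum_{i\le k}1/i\ge2W/\epsilon^2$. Take the least such $i$, and let $A$ be the $i$ most profitable deliveries. As $p(A)>\epsilon P$, every other delivery meets the profit condition of Definition 3. Trim $S\setminus A$ to $D$, losing at most $2\epsilon P$. If $c(S\setminus A)\le\epsilon B$, then $(A,D)$ is tight. If not, $c(A\cup D)\le(1-\epsilon^2)B$, so $(\emptyset,A\cup D)$ is loose.

There are polynomially many pairs of a group and a core. For each pair, the allowed fillers are the source–sink paths of a polynomial-size acyclic graph, whose nodes record the last delivery and the rounded cost so far. The objective and the constraints are linear in the path flows' arc values. Solve this compact LP and decompose the flows into paths. ∎

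### 4.2 Separating Cores from Fillers

We call $x_C$ the *weight* of $C$ and of its parts. An object may be split into copies that share its weight. Empty sets are ignored, so all weights are at most 1.

**Lemma 6.** *For a constant $T$, the LP solution can be transformed into the following for each group, of budget $B$:*

- *a weighted family of* singles, *each one delivery of cost at most $B$;*
- *a weighted family of* loose fillers, *each compatible and of cost at most $(1-\delta)B$;*
- *at most $T$* types. *A type $\tau$ has numbers $b_\tau\le B$ and $y_\tau$, cores of cost at most $b_\tau$, and fillers of cost at most $(1-\delta)(B-b_\tau)$. Its cores have total weight at most $y_\tau$, and so do its fillers.*

*Moreover:*

- **(a)** *In each group, the weights of the singles and loose fillers and the numbers $y_\tau$ sum to at most $(1+7\epsilon)N$.*
- **(b)** *Every delivery in a core of type $\tau$ is distinct from and compatible with every delivery in a filler of type $\tau$.*
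- **(c)** *The cores satisfy (3), and each delivery has total weight at most 1. The total weighted profit lies between $(1-\epsilon)V$ and $V$.*
- **(d)** *Every core has profit at most $kV/(\epsilon N)$.*

*Proof.* Loose configurations become loose fillers. The tight ones are treated in three steps.

*Step 1: the most profitable cores.* In each group take the tight configurations with largest $p(A)$, of total weight $\epsilon N/k$, or all of them if they weigh less. Break their cores into singles and declare their fillers loose. This adds weight at most $\epsilon N$ and gives (d).

Let $\mu_j$ be the total weight, over all groups, of the remaining cores containing $j$. Then $\mu(\mathcal N)\le M$. Fix these masses and their hierarchy from Lemma 2 for the rest of Section 4. Call the regions of $\mathcal P(\epsilon N)$ *zones*. There are at most $1+10kq/\epsilon$ of them.

*Step 2: filler deliveries near the core.* For each remaining tight $(A,D)$ and each zone $Z$ meeting $A$, remove $D\cap Z$ from $D$. In every class of $Z$, discard the earliest and the latest delivery of $D\cap Z$. Call the rest a *scrap*, with the weight of $(A,D)$. At most $2W|A|$ deliveries are discarded, so the loss is at most $\epsilon p(A)$.

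Scraps from different zones are mutually compatible. Indeed, suppose that $j$ lies in a scrap of $Z$ and conflicts with $j'\notin Z$. Then $j'$ also conflicts with the two discarded members of the class of $j$, one before $j$ and one after it. Hence $|I_{j'}|>|I_j|$. If $j'$ lay in a scrap of another zone, the reverse inequality would hold too.

Within a group, the scraps of one zone weigh at most $\mu(Z)\le\epsilon N$. Each scrap costs at most $\epsilon B$, and their total weighted cost is at most $\epsilon BN$. Repeatedly unite scraps from distinct zones until the cost exceeds $B/4$ or every zone that still has scraps is represented. Give the union the least weight among its scraps, and subtract this weight from each of them. Every round exhausts a scrap.

The unions cost at most $(1/4+\epsilon)B$ and become loose fillers. Those of cost above $B/4$ weigh at most $4\epsilon N$. All others use the zone that is exhausted last, so they weigh at most $\epsilon N$.

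*Step 3: types.* The *footprint* of a configuration is the set of pairs (zone, class) met by its core. The number of footprints is bounded by a constant. For each group and footprint, sort the configurations by increasing $c(A)$ and cut them into $1/\epsilon$ batches of equal weight. The $h$-th type consists of the cores of batch $h$ and the fillers of batch $h+1$, if that batch exists. Let $b_\tau$ be the largest core cost in batch $h$, and let $y_\tau$ be the batch weight. The required cost bounds follow from the sorting. The fillers of first batches become loose, which adds weight at most $\epsilon N$.

This proves (a) and (c). For (b), let $j$ be in a core of type $\tau$, in zone $Z$, and let $j'$ be in a filler of type $\tau$. The original core of this filler has the same footprint, so it contains a member of the class of $j$. By Step 2, $j'\notin Z$. As $j'$ is compatible with that member, it is compatible with $j$. ∎

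By (d), losing cores of weight $\gamma N$, or losing $\gamma N$ deliveries from cores, costs at most $\epsilon V$.

### 4.3 Random Selection

Let $J=\lceil2kq/\gamma\rceil$. Choose integers $2=a_1<\dots<a_{J+1}$, each large enough in terms of its predecessor and of $\epsilon,w,q$. Put $L=a_J^2$.

A core is *bad for $i$* if it meets more regions of $\mathcal P(a_i)$ than of $\mathcal P(a_{i+1})$, or if it contains a delivery with $1/a_{i+1}<\mu_j\le1/a_i$. It is bad for at most $2k$ indices. So for some $i\le J$, the bad cores weigh at most $2kqN/J\le\gamma N$. Delete them, and write $a=a_i$ and $a'=a_{i+1}$.

Call the regions of $\mathcal P(a)$ *cells* and those of $\mathcal P(a')$ *districts*. A delivery is *heavy* if $\mu_j>1/a$ and *light* if $\mu_j\le1/a'$. Every remaining core has only heavy and light deliveries, and it meets each district in at most one cell. The set $U_X$ of heavy deliveries of a cell $X$ has size at most $a^2\le L$.

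For nonempty $F\subseteq U_X$, let $z_F$ be the current weight of the cores with $A\cap U_X=F$. While some $z_F$ lies in $(0,1/\sqrt{a'})$, delete these cores. There are at most $6M$ cells, so we delete weight at most $6M2^{a^2}/\sqrt{a'}\le\gamma N$.

A *fragment* is a nonempty intersection of a core with a cell. A *request* is a pair $(D,j)$, where $D$ is a filler or a single and $j\in D$. Both inherit the weight of their set, and fragments of different cores count as different objects.

**Lemma 7.** *We can randomly select fragments and requests so that:*

- **(a)** *Each is selected with probability equal to its weight.*
- **(b)** *The selections of fragments in different cells are independent. Two fragments of one cell, of weights $x$ and $x'$, are both selected with probability at most $\sqrt{a'}\,xx'$.*
- **(c)** *At most one request is selected per delivery. The deliveries are partitioned into blocks of size at most $L$, and the selections of requests in different blocks are independent.*
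- **(d)** *The expected profit of all selected copies of deliveries, beyond the first copy of each, is at most $\epsilon V$.*

*Proof.* Independently in each cell $X$, use (3) to draw a family of disjoint subsets of $U_X$ that contains each $F$ with probability $z_F$. For each drawn $F$, independently select one fragment with heavy part $F$, taking a fragment of weight $x$ with probability $x/z_F$. Select each fragment with no heavy delivery independently, with probability equal to its weight.

Two fragments with the same nonempty heavy part are never both selected. For different nonempty heavy parts $F,F'$, the probability is at most $z_F\cdot xx'/(z_Fz_{F'})\le\sqrt{a'}\,xx'$. All other pairs are independent. This gives (b).

Let $u_j$ and $v_j$ be the weights of the cores and of the requests containing $j$, so $u_j+v_j\le1$. A heavy delivery $j$ is left uncovered with probability $1-u_j$. In that event select at most one of its requests, taking one of weight $x$ with probability $x/(1-u_j)$. For every other delivery, independently select at most one request, with probabilities equal to the weights. This gives (a). It also gives (c), with the sets $U_X$ and the remaining singletons as blocks.

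Only a light delivery can be selected twice. Its expected number of pairs of copies is at most $\sqrt{a'}\,u_j^2+u_jv_j\le(u_j+v_j)/\sqrt{a'}$. Taking $a'\ge\epsilon^{-2}$ gives (d). ∎

### 4.4 Assembling the Cores

We rebuild cores from the districts upwards, applying linear grouping in every larger region. A region of mass $\mu$ contributes an error of order $\mu^{5/6}$. These errors form a geometric series, so the depth of the hierarchy does not matter.

**Lemma 8.** *From the selected fragments of a type $\tau$ we can form at most $y_\tau$ compatible sets of cost at most $b_\tau$, using each fragment at most once. The expected number of deliveries in unused selected fragments is at most $\gamma N/(qT)$.*

*Proof.* Only cores of type $\tau$ are considered. The *trace* of a core on a region $Z$ is its intersection with $Z$. The *signature* of a nonempty subset of $Z$ consists of its cardinality and the set of classes of $Z$ that it meets. Sets of size at most $k$ have at most $\sigma=k2^W$ signatures.

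For every district and every region above the districts, we build a collection of compatible subsets, called *pieces*, from the selected fragments. Let $f_Z(s,v)$ be the weight of the cores whose trace on $Z$ has signature $s$ and cost at most $v$. Let $g_Z(s,v)$ be the number of pieces of $Z$ with signature $s$ and cost at most $v$. Define the *deficit*
$$d_Z=\sum_s\max_v\,\big(f_Z(s,v)-g_Z(s,v)\big)^+ .$$
Implicit constants in this proof are absolute.

*Districts.* The nonempty traces on a district are exactly its fragments. Take the selected ones as pieces. The fragments of a cell weigh at most $a$, and those of a district weigh at most $a'$. By Lemma 7(b), the number selected from any fixed set of fragments of the district has variance at most $a'(1+a\sqrt{a'})\le2a(a')^{3/2}$.

Sort the fragments of one signature by cost. Cut the list into at most $(a')^{1/8}+1$ runs, each of weight at most $(a')^{7/8}+1$. The shortfall on any prefix is at most the weight of one run plus the sum of the absolute deviations at the run ends. Therefore
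$$\mathbb E\,d_Z=O\big(\sigma\sqrt a\,(a')^{7/8}\big).\tag{4}$$

*Larger regions.* Let $\mu(Z)>a'$ and $h=\mu(Z)^{5/6}$. For each child and each signature, sort the traces on that child by cost. Cut them into consecutive *buckets* of weight at most $h+1$, all but the last of weight at least $h$. Each child has at most $\mu(Z)^{1/6}+\sigma$ buckets.

The *pattern* of a core meeting $Z$ lists, for each child, its bucket or the fact that its trace is empty. As there are at most five children, there are $O(\sigma^5h)$ patterns. For a pattern of weight $y$, issue $\lfloor y\rfloor$ *orders*. For each bucket in its pattern, an order asks the corresponding child for a piece with that bucket's signature. The piece must cost at most the least cost in the bucket.

Fix a child $Z'$ and a signature $s$. Among the buckets whose least cost is at most $v$, all but the last contain only traces of cost at most $v$. So at most $f_{Z'}(s,v)+h+1$ orders have cost limit at most $v$. Serve the orders greedily by increasing limit. Summing over signatures, at most $d_{Z'}+\sigma(h+1)$ orders fail at $Z'$.

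For every order that fails nowhere, unite the pieces it received into a piece of $Z$. Compare this piece with the trace on $Z$ of any core of its pattern. By (F2) the piece is compatible, by (F1) it has the same signature, and it costs no more. Thus a deficit arises only from failed orders and from rounding $y$ down, and
$$d_Z\le\sum_{Z'\text{ child of }Z}d_{Z'}+O\big(\sigma^5\mu(Z)^{5/6}\big).\tag{5}$$

*The root.* By Lemma 2(3),
$$\sum_{\mu(Z)>a'}\mu(Z)^{5/6}\le\sum_{i\ge0}\frac{M}{2^ia'}\,(2^{i+1}a')^{5/6}=O\big(M(a')^{-1/6}\big).$$
For large $N$ there are at most $11M/a'$ districts. So (4) and (5) give $\mathbb E\,d_{\mathcal N}=O(\sigma^5\sqrt a\,M(a')^{-1/8})$.

At the root, a signature is just a cardinality. For each $s\le k$, keep $\min\{g_{\mathcal N}(s,b_\tau),\lfloor f_{\mathcal N}(s,b_\tau)\rfloor\}$ pieces of size $s$ and cost at most $b_\tau$. We keep at most $y_\tau$ pieces, and they contain at least $\sum_Ax_A|A|-k(d_{\mathcal N}+k)$ deliveries. The selected fragments contain $\sum_Ax_A|A|$ deliveries in expectation. The expected number unused is therefore at most $k(\mathbb E\,d_{\mathcal N}+k)$. This is at most $\gamma N/(qT)$ if $a'$ is large in terms of $a$, and then $N_0$ is large. ∎

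### 4.5 Assembling the Fillers

A filler may contain arbitrarily many deliveries. We replace their costs by random integers, so that a battery has only constantly many levels. Each delivery is offered to a drone before its integer is revealed, which keeps the true cost close to the rounded one.

Put $\eta=\epsilon/(T+2)$.

**Lemma 9.** *Consider a family of fillers of total weight $y\le2N$, each of cost at most $(1-\delta)b$. From their selected requests we can form at most $y+\eta N$ compatible sets of cost at most $b$. Conditional on being selected, each request is used with probability at least $1-\epsilon$.*

*Proof.* Scale so that $b=1$. If $b=0$, all costs vanish and we may also take $b=1$. Choose a large integer $K$ for which $H=(1-\delta/2)K$ is an integer. Put $\lambda=\lfloor\eta N/(4(K+1))\rfloor$.

*Tolls and levels.* Give every request $e=(D,j)$, selected or not, an independent *toll* $\xi_e\in\{\lfloor Kc_j\rfloor,\lceil Kc_j\rceil\}$ with mean $Kc_j$. Its variance is at most $Kc_j$. The *level* $\ell_e$ is the sum of the tolls of the earlier requests of $D$. By Chebyshev's inequality,
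$$\Pr[\ell_e+\xi_e>H]\le4/(\delta^2K).\tag{6}$$

Order all requests by launch time, breaking ties in a fixed way. A request is *flat* if its toll is zero and *rising* otherwise. For $0\le\ell\le H$ and for each flat request $e$, define the following lists.

- $\mathrm{Out}_\ell$ lists the rising requests with $\ell_e=\ell$, in launch order.
- $\mathrm{In}_\ell$ lists the rising requests with $\ell_e+\xi_e=\ell$, by increasing rendezvous time.
- $E_e$ lists the flat requests of level $\ell_e$, up to and including $e$ in launch order, whose intervals contain the launch time of $e$. It is sorted by decreasing rendezvous time.

Each list has at most one request from each filler, and hence weight at most $2N$. Call a list *balanced* if, on every prefix, the number of selected requests is within $\lambda/3$ of the weight.

Fix the tolls and condition on the selection of any one request. Its block changes the deviation of a prefix by at most $L$. By Lemma 7(c), the other blocks contribute independent terms of total variance at most $2LN$. Apply Chebyshev's inequality at $O(K/\eta)$ prefixes spaced at weight at most $\lambda/12$, and use monotonicity between them. It follows that any one list is unbalanced with conditional probability $O(LK^3/(\eta^3N))$.

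*The procedure.* Create $\lceil y\rceil$ virtual drones at level 0, and $\lambda$ more at each level $0,\dots,H$. For large $N$ their number is at most $y+\eta N/2\le3N$. Process the selected requests $e=(D,j)$ with $\ell_e\le H$ in launch order, as follows.

1. Offer $e$ to the lowest-numbered idle drone at level $\ell_e$. If there is none, skip $e$.
2. If $e$ is flat and $E_e$ is unbalanced, decline $e$. The drone stays idle.
3. Otherwise the drone is busy throughout $I_j$, and its level rises by $\xi_e$. It receives $j$ if its new level is at most $H$.

*Availability.* Call a selected request of level at most $H$ *eligible* if it is rising or its list $E_e$ is balanced. Suppose that all lists $\mathrm{In}_\ell$ and $\mathrm{Out}_\ell$ are balanced. We show by induction that every eligible request $e$ finds an idle drone.

Let $e$ have level $\ell$ and launch time $t$. After one drone is charged to $e$, the number of idle drones at level $\ell$ equals
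$$\lambda+\lceil y\rceil\mathbf 1_{\ell=0}+n_{\rm in}-n_{\rm out}-n_{\rm flat}.$$
Here $n_{\rm in}$ counts the selected requests of $\mathrm{In}_\ell$ that end before $t$, and $n_{\rm out}$ counts those of $\mathrm{Out}_\ell$ up to $e$. The term $n_{\rm flat}$ counts the eligible flat requests of level $\ell$, up to $e$, whose intervals contain $t$.

If $n_{\rm flat}>0$, let $e'$ be the last request counted in it. All requests counted lie in the prefix of the balanced list $E_{e'}$ formed by those that end at time $t$ or later. Every request in this prefix contains $t$. Balancedness of the three lists now bounds the number of idle drones from below by
$$y\mathbf 1_{\ell=0}+x(\mathrm{In}_\ell\text{ ending before }t)-x(\mathrm{Out}_\ell\text{ launched by }t)-x(\text{flat, level }\ell,\text{ containing }t),$$
where $x(\cdot)$ denotes weight. A filler contributes to at most one of the two negative terms. If it does, then $\ell=0$ or it reached level $\ell$ before $t$, so it contributes equally to a positive term. The expression is therefore nonnegative, as required.

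*True costs.* Condition on the entire selection and reveal the tolls in launch order. The drone to which $e$ is offered is determined before $\xi_e$ is revealed. So for a fixed drone, the running sum $Y$ of $Kc_j-\xi_e$ over its offers is a martingale.

The tolls of these offers sum to at most $H+K\le2K$. Hence the expected sum of their values $Kc_j$ is at most $2K$, and so is the final value of $\mathbb E Y^2$. Doob's inequality gives $\mathbb E(Y^*)^2\le8K$ for $Y^*=\max|Y|$.

Evaluating $Y$ at the last delivery received shows that the drone's deliveries cost at most $(H+Y^*)/K$. This is at most 1 if $Y^*\le\delta K/2$. Otherwise, split them by next-fit. The number of additional sets is at most $2+2Y^*/K\le12(Y^*)^2/(\delta K)^2$. So the expected number of additional sets is at most $96/(\delta^2K)$ per drone.

If there are more than $\eta N/2$ additional sets in all, return nothing. By Markov's inequality this has probability at most $576/(\eta\delta^2K)$, whatever the selection.

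Together with (6) and the bound on unbalanced lists, a selected request is unused with probability at most
$$\frac{4}{\delta^2K}+\frac{576}{\eta\delta^2K}+O\Big(\frac{LK^4}{\eta^3N}\Big).$$
Choose $K$ and then $N_0$ so that this is at most $\epsilon$. ∎

### 4.6 The Approximation Guarantee

**Theorem 1.** *Fix $\epsilon>0$, $w$ and $R$. For MDSP instances of spread at most $R$, given with a decomposition of width at most $w$, there is a randomized polynomial-time algorithm that always returns a feasible schedule and has expected profit at least $(1-\epsilon)\mathrm{OPT}$.*

*Proof.* By Lemmas 3 and 4, it suffices to analyze Algorithm 1 on a regular fleet with bounded $q$ and $N\ge N_0$.

For each type, apply Lemma 8 to its cores and Lemma 9 to its fillers, with $b=B-b_\tau$. Pair the resulting sets arbitrarily, leaving any surplus sets alone. By Lemma 6(b), this gives at most $y_\tau+\eta N$ feasible assignments. Apply Lemma 9 also to the loose fillers, with $b=B$. Apply it to the singles with artificial costs $2/3$ and $b=1$, so that each resulting set has one delivery. By Lemma 6(a), each group receives at most
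$$(1+7\epsilon)N+(T+2)\eta N=(1+8\epsilon)N$$
feasible assignments.

Starting from $V$, we lose at most $\epsilon V$ in Lemma 6 and $2\epsilon V$ in the deletions of Section 4.3. In expectation we lose at most $\epsilon V$ each to unused fragments, unused requests and repeated deliveries. Keeping the best $N$ assignments per group leaves expected profit at least
$$\frac{1-6\epsilon}{1+8\epsilon}\,V\ge(1-16\epsilon)\mathrm{OPT}.$$
All steps take polynomial time for fixed $\epsilon,w,R$. ∎

## 5 Delivery with Arbitrary Budgets

Here we remove the bound on the spread, at the price of quasi-polynomial time. This section does not use the interval structure of the conflicts.

Apply Lemma 2 with all masses equal to 1. The hierarchy has at most $1+\log_2n$ levels, and its leaves have at most two deliveries. In this section let $\gamma=\epsilon/\lceil1+\log_2n\rceil$. Let $\mathcal C$ consist of the numbers $c(A)$ and $c(A)+c_j(1+\gamma)^i$, where $|A|\le1/\gamma$, $j\in\mathcal N$ and $i$ is an integer with $1\le(1+\gamma)^i\le n$.

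A *slot* of a region $Z$ consists of a set of classes of $Z$ and a capacity in $\mathcal C$. A compatible subset of $Z$ *fits* the slot if it meets only those classes and its cost is within the capacity. A *profile* is a multiset of at most $m$ slots, of which at most $2^W\gamma^{-1}(1+\log_2m)$ are distinct.

**Lemma 10.** *Let $S_1,\dots,S_r\subseteq Z$ be disjoint compatible sets, with $r\le m$. There is a profile whose $i$-th slot has exactly the classes met by $S_i$ and capacity at most $c(S_i)$. Its slots can be filled with disjoint fitting sets of total profit at least $(1-4\gamma)\sum_ip(S_i)$.*

*Proof.* Keep the $1/\gamma$ most profitable deliveries of $S_i$ and trim the rest, $D$, with parameter $\gamma$. This loses at most $2\gamma p(S_i)$. If $c(D)>0$, some number $(1+\gamma)^{i'}\max_{j\in D}c_j$ with $1\le(1+\gamma)^{i'}\le n$ lies between $(1-\gamma)c(D)$ and $c(D)$. So the trimmed set fits a slot with the classes of $S_i$ and capacity at most $c(S_i)$.

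Treat each set of classes separately, and sort its slots by decreasing capacity. Cut them into stages $t=0,1,\dots$, where stage $t$ has $1/\gamma$ groups of $2^t$ slots. The last stage may be incomplete. Lower each capacity to the minimum of its group. The sets of stage 0 stay in place.

For each further nonempty stage $t$, in increasing order, move the sets of every group but the first to the preceding group. Discard the $2^t$ least profitable sets that originated in stage $t-1$, and put the first group in the slots they vacate. All sets fit, and each stage loses at most a $2\gamma$ fraction of its profit. ∎

**Theorem 2.** *Fix $\epsilon>0$ and $w$. For arbitrary budgets and any conflict graph given with a decomposition of width $w$, a schedule of profit at least $(1-\epsilon)\mathrm{OPT}$ can be found in time $2^{(\log n)^{O(1)}}$ times a polynomial in the input size.*

*Proof.* Working upwards, store one filling for each region and profile. At the leaves use exhaustive search.

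At any other region $Z$, try all profiles of the children and all ways to attach their slots to the slots of $Z$. A slot of $Z$ may receive at most one slot from each child. The received slots must have mutually compatible classes, all lying within its own classes. Their total capacity must not exceed its capacity. Unite the stored fillings accordingly, and keep the best result. By (F1) and (F2) it is valid.

An attachment is described by the multiplicities of polylogarithmically many tuples of distinct slots. Also $|\mathcal C|=n^{O(1/\gamma)}$. This gives the running time. At the root, return the best filling among profiles whose sorted capacities fit the sorted budgets.

For the guarantee, apply Lemma 10 to an optimal schedule at the root. Then apply it recursively to the traces of each resulting filling on the children. This defines profiles and attachments that the algorithm tries. Each level retains a $1-4\gamma$ fraction of the profit, so the total is at least $(1-4\epsilon)\mathrm{OPT}$. ∎

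## 6 Delivery with Few Durations or a Time Margin

The instances in this section may have unbounded width. We show that a small random deletion, together with a shortening of the intervals in the last result, makes the width bounded.

**Lemma 11.** *Let $x_1,\dots,x_n$ be rationals and let $\Lambda$ be a set of at most $d$ positive rationals. For fixed $d$ and $\epsilon$, we can delete each point with probability at most $6d\epsilon$ and order the rest in polynomial time so that the following holds. Every prefix splits into at most $w_d$ parts, with $w_d$ depending only on $d$ and $\epsilon$. For $i$ in the prefix and $j$ outside it, the signs of $x_j-x_i-\ell$, for $\ell\in\{0\}\cup\Lambda\cup-\Lambda$, depend only on $j$ and the part of $i$.*

*Proof.* We use induction on $d$. If $\Lambda$ is empty, sort the points. A prefix has two parts: the points equal to its last point, and the others.

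Otherwise let $\ell^*=\max\Lambda$. By Dirichlet's simultaneous approximation theorem, there is a positive integer $r\le\epsilon^{-d}$ with the following property for $g=\ell^*/r$. Every $\ell\in\{0\}\cup\Lambda\cup-\Lambda$ can be written as $n_\ell g+e_\ell$, with $n_\ell$ an integer and $|e_\ell|\le\epsilon g$. We have $e_0=e_{\ell^*}=0$ and $e_{-\ell}=-e_\ell$.

Shift all points by a uniformly random multiple of $\epsilon g$ in $[0,\ell^*/\epsilon)$. Delete those within distance $\ell^*$ of a multiple of $\ell^*/\epsilon$, or within distance $\epsilon g$ of a multiple of $g$. Each point is deleted with probability at most $6\epsilon$. Write a surviving point as $x_i=\alpha_ig+x_i'$, with $\alpha_i$ an integer and $\epsilon g<x_i'<(1-\epsilon)g$. Then
$$x_j-x_i-\ell=(\alpha_j-\alpha_i-n_\ell)g+(x_j'-x_i'-e_\ell),$$
and the last bracket has absolute value less than $g$. So the sign is determined by $\alpha_j-\alpha_i$ and the sign of that bracket.

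The multiples of $\ell^*/\epsilon$ cut the line into windows, which we list from left to right. Within each window apply induction to the points $x_i'$ and the at most $d-1$ nonzero values $|e_\ell|$.

All signs from an earlier window to a later one are positive. Hence, in a prefix, the earlier windows form one part. Points of the current window are classified by $\alpha_i$, which takes at most $r/\epsilon$ values, and by their inductive part. So $w_d=1+\epsilon^{-d-1}w_{d-1}$ suffices. ∎

**Theorem 3.** *MDSP has a randomized approximation scheme in each of these cases:*

1. *the number of distinct durations is bounded by a constant;*
2. *the intervals are proper, that is, none properly contains another;*
3. *the intervals are laminar, that is, any two are disjoint or nested.*

*It takes polynomial time for bounded spread and quasi-polynomial time for arbitrary budgets.*

*Proof.* (1) Apply Lemma 11 to the launch times and the $d$ durations. Deliveries $i,j$ conflict exactly when $-|I_j|\le t_j^L-t_i^L\le|I_i|$. Adding the surviving deliveries one at a time, in the order found, gives a decomposition of width at most $dw_d$. The expected optimum after deletion is at least $(1-6d\epsilon)\mathrm{OPT}$.

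(2) A proper interval graph has a representation by unit intervals, computable in polynomial time [7]. Apply (1) to this representation.

(3) Follow the nesting forest, nesting equal intervals arbitrarily. Join the subtrees of the children of a delivery, and then add the delivery itself. Finally join the roots. This decomposition has width 1.

In each case apply Theorem 1 or Theorem 2. ∎

For a time margin $\epsilon$, let $I_j^\epsilon=[t_j^L+\epsilon|I_j|,\ t_j^R-\epsilon|I_j|]$.

**Theorem 4.** *For arbitrary intervals and fixed $\epsilon$, a randomized algorithm finds a schedule that respects every budget and in which the intervals $I_j^\epsilon$ of each drone are disjoint. Its expected profit is at least $(1-\epsilon)\mathrm{OPT}$, where $\mathrm{OPT}$ refers to the original intervals. It takes polynomial time for bounded spread and quasi-polynomial time for arbitrary budgets.*

*Proof.* Choose integers $h_j$ with $\epsilon|I_j|/2<2^{h_j}\le\epsilon|I_j|$. Let $d$ be the least integer with $2^d\ge2/\epsilon^2$. Shift all intervals by a uniformly random multiple of $2^{\min_jh_j}$ in $[0,2^{\max_jh_j+d})$. Delete $j$ if $I_j$ contains a multiple of $2^{h_j+d}$. This has probability at most $(|I_j|+2^{h_j})/2^{h_j+d}\le2\epsilon$.

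A surviving interval lies in an open dyadic interval of length $2^{h_j+d}$, which we call its *box*. Round its endpoints inwards to multiples of $2^{h_j}$. The rounded interval lies between $I_j^\epsilon$ and $I_j$. So the rounded instance has expected optimum at least $(1-2\epsilon)\mathrm{OPT}$, and its schedules are feasible for the intervals $I_j^\epsilon$.

For a dyadic interval $Q$, decompose the deliveries whose boxes lie in $Q$ as follows. Join the decompositions of the two halves of $Q$, and then add the deliveries with box $Q$ one at a time. Only polynomially many $Q$ contain a box and are no longer than the largest box. Join the largest ones arbitrarily, since they have no mutual conflicts.

Consider a set $Z$ formed while processing $Q$. A delivery outside $Z$ that meets $Q$ has a box containing $Q$, so its endpoints are multiples of $|Q|/2^d$. The class of a delivery in $Z$ is therefore determined by the positions of its two endpoints relative to this grid. The width is at most $4^{d+1}=O(\epsilon^{-4})$. Apply Theorem 1 or Theorem 2. ∎

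The theorem can also be applied to slightly enlarged intervals. It then returns a schedule that is feasible for the *original* intervals. Its expected profit is at least $1-\epsilon$ times that of the best schedule that reserves an additional time $\epsilon|I_j|$ before and after each flight.

## 7 Hardness with Exact Timing

We use the following result of Petrank [20] on three-dimensional matching, with three ground sets of size $\nu$ and every element in at most three triples. For some constant $\epsilon_0>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\epsilon_0)\nu$ triples. This problem is also the usual source of hardness for packing with conflicts [9].

**Theorem 5.** *For every $\theta>0$, it is NP-hard to approximate MDSP within any factor larger than $1-\epsilon_0/500$, even with identical budgets, $m\ge\Delta$ and all durations in $[1,1+\theta]$.*

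*Proof.* Identify each ground set with $\{1,\dots,\nu\}$. Give each triple $e=(x,y,z)$ a rank $\rho_e\in\{1,2,3\}$, distinct among the triples with the same $y$. Let $\Gamma$ be large compared with $\nu/\theta$ and $\nu$.

A delivery of layer $i$ with parameters $(v,v',\rho)$ has interval $[i\Gamma+v+\frac12,\ (i+1)\Gamma+v']$, cost $10(\nu+1+v-v')+\rho$ and profit $10+\rho$. Create the following deliveries.

| Layer | One delivery for each | Parameters |
|---|---|---|
| 1 | $x$ | $(0,x,0)$ |
| 2 | $e=(x,y,z)$ | $(x,y,\rho_e)$ |
| 3 | $y$ | $(y,y,0)$ |
| 4 | $e=(x,y,z)$ | $(y,z,-\rho_e)$ |
| 5 | $z$ | $(z,0,0)$ |

Use $10\nu$ drones of budget $B=50(\nu+1)$. Add $9\nu$ deliveries of duration $\Gamma$, cost $B$ and profit 50 that conflict with nothing. All costs are positive, so each of these occupies a whole drone. The layers contain at most $9\nu$ deliveries, so $m\ge\Delta$. Rescaling time puts all durations in $[1,1+\theta]$.

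The deliveries of a layer conflict pairwise. A drone with at most four deliveries from the layers earns at most 43. Suppose that a drone serves all five layers, using triples $e$ and $e'$ in layers 2 and 4. Compatibility requires $v_{i+1}\ge v_i'$ for $1\le i\le 4$, and the total cost is
$$B+10\sum_{i=1}^4(v_{i+1}-v_i')+\rho_e-\rho_{e'}.$$
Feasibility thus forces $v_{i+1}=v_i'$ for all $i$, and $\rho_e\le\rho_{e'}$. The drone earns $50+\rho_e-\rho_{e'}$. This equals 50 if $e=e'$ and is at most 49 otherwise.

The drones that earn 50 from the layers therefore define a matching. A perfect matching gives profit $500\nu$. If every matching has at most $(1-\epsilon_0)\nu$ triples, the profit is at most $(500-\epsilon_0)\nu$. ∎

## 8 Conclusion

With exact batteries and exact timing, MDSP is APX-hard even when the durations are nearly equal. For budgets of bounded spread, it has a randomized PTAS when the durations take boundedly many values, when the intervals are proper or laminar, or when an arbitrarily small fixed time margin is allowed. The number of drones is unrestricted in all these cases.

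For unbounded spread our schemes are quasi-polynomial, and a PTAS remains open. It is also open whether the exponent of the running time can be made independent of $\epsilon$, and what the best ratio is for general instances with exact timing.

## References

1. Adamaszek, A., Chalermsook, P., Wiese, A.: How to tame rectangles: solving independent set and coloring of rectangles via shrinking. APPROX (2015)
2. Anupam, S., Lu, N., Sragow, J.: Algorithms for multiple drone-delivery scheduling problem (MDSP). arXiv:2306.10368 (2023)
3. Betti Sorbelli, F., Corò, F., Das, S.K., Palazzetti, L., Pinotti, C.M.: Greedy algorithms for scheduling package delivery with multiple drones. ICDCN (2022)
4. Betti Sorbelli, F., Corò, F., Das, S.K., Palazzetti, L., Pinotti, C.M.: On the scheduling of conflictual deliveries in a last-mile delivery scenario with truck-carried drones. Pervasive Mob. Comput. 87 (2022)
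5. Chekuri, C., Khanna, S.: A polynomial time approximation scheme for the multiple knapsack problem. SIAM J. Comput. 35(3) (2005)
6. Chiarelli, N., Krnc, M., Milanič, M., Pferschy, U., Schauer, J.: Fair allocation algorithms for indivisible items under structured conflict constraints. arXiv:2308.09399 (2023)
7. Corneil, D.G., Kim, H., Natarajan, S., Olariu, S., Sprague, A.P.: Simple linear time recognition of unit interval graphs. Inf. Process. Lett. 55 (1995)
8. Doron-Arad, I., Kulik, A., Shachnai, H.: An APTAS for bin packing with clique-graph conflicts. WADS (2021)
9. Doron-Arad, I., Shachnai, H.: Approximating bin packing with conflict graphs via maximization techniques. arXiv:2302.10613 (2023)
10. Fairstein, Y., Kulik, A., Naor, J., Raz, D., Shachnai, H.: A $(1-e^{-1}-\epsilon)$-approximation for the monotone submodular multiple knapsack problem. ESA (2020)
11. Fernandez de la Vega, W., Lueker, G.S.: Bin packing can be solved within $1+\epsilon$ in linear time. Combinatorica 1 (1981)
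12. Fleischer, L., Goemans, M.X., Mirrokni, V.S., Sviridenko, M.: Tight approximation algorithms for maximum separable assignment problems. Math. Oper. Res. 36(3) (2011)
13. Ganian, R., Hliněný, P., Král', D., Obdržálek, J., Schwartz, J., Teska, J.: FO model checking of interval graphs. Log. Methods Comput. Sci. 11(4) (2015)
14. Hochbaum, D.S., Maass, W.: Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM 32(1) (1985)
15. Jana, S., Mandal, P.S.: Approximation algorithms for drone delivery scheduling problem. NETYS (2023), arXiv:2211.06636
16. Jana, S., Mandal, P.S.: Approximating energy-constrained drone delivery packing problem for last-mile logistics. arXiv:2604.23015 (2026)
17. Jansen, K.: An approximation scheme for bin packing with conflicts. J. Comb. Optim. 3 (1999)
18. Oommen, J.M., Luo, K.: Algorithms for collaborative truck-multi-drone delivery in the en-route model. arXiv:2611.29102 (2026)
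19. Oum, S., Seymour, P.: Approximating clique-width and branch-width. J. Comb. Theory B 96 (2006)
20. Petrank, E.: The hardness of approximation: gap location. Comput. Complex. 4 (1994)
21. Pferschy, U., Schauer, J.: The knapsack problem with conflict graphs. J. Graph Algorithms Appl. 13(2) (2009)
22. Rao, M.: Clique-width of graphs defined by one-vertex extensions. Discrete Math. 308 (2008)
23. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. 3 (1990)

**Table 1.** Main variables

| Variable | Meaning | Variable | Meaning |
|---|---|---|---|
| $\mathcal N,\ n$ | Deliveries and their number | $m,\ B_i$ | Number of drones, budgets |
| $I_j,\ c_j,\ p_j$ | Interval, cost, profit | $R$ | Bound on the spread |
| $w,\ W$ | Width, classes per region | $q,\ N$ | Number and size of groups |
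| $A,\ D$ | Core, filler | $k$ | Maximum size of a core |
| $\mu_j,\ M$ | Mass, bound on total mass | $a,\ a'$ | Mass bounds for cells, districts |
| $V$ | LP value | $L$ | Size of sets in constraint (3) |
| $T$ | Types per group | $\xi_e,\ \ell_e$ | Toll, level of a request |
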